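\documentclass[journal]{IEEEtran}
\usepackage{amsmath,amssymb,amsthm,amsfonts}
\usepackage{cite}
\usepackage{enumitem}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{proposition}{Proposition}
\newtheorem{corollary}{Corollary}
\newtheorem{definition}{Definition}
\newtheorem{assumption}{Assumption}
\newtheorem{remark}{Remark}

\newcommand{\R}{\mathbb{R}}
\newcommand{\Z}{\mathbb{Z}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\cA}{\mathcal{A}}
\newcommand{\cB}{\mathcal{B}}
\newcommand{\rate}{\mathcal{R}}
\newcommand{\bx}{\mathbf{x}}
\newcommand{\mmse}{\operatorname{mmse}}
\newcommand{\nm}[1]{\|#1\|_*}

\begin{document}

\title{The Exact Price of Progressive Release\\ in Secure Aggregation}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
In progressive-resolution secure aggregation (PSA), $K$ clients upload once
and a controller later unlocks $R$ increasingly accurate versions of their
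sum. Azimi-Abarghouyi showed that this costs $\frac{R-1}{2}\log_2K+O(R)$
extra bits per dimension when every release has its own modular sum, and
left other protocols open. We determine the cost over all one-upload
protocols with data-independent release tokens. Suppose that inputs are
i.i.d., that the server learns essentially nothing beyond their sum, that a
colluding client contributes nothing beyond its own input, and that each
coarse release discloses the least information its accuracy allows. Then, as
$K\to\infty$, the optimal total premium is $\frac12\log_2\frac1{1-D_1}$ bits
per dimension, where $D_1$ is the normalized mean-squared error of the
coarsest release. It depends on neither $K$ nor $R$. At the resolutions
offered by PSA, under the uniform-digit prior of its converse, the premium is
below $0.085$ bit. The construction uses one sealed sum and places nested
noise in the tokens. The converse shows that collusion resistance forces the
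coarse release to be asymptotically the sum plus data-independent noise, and
then applies the entropy power inequality. We also show that the logarithmic
premium is necessary for every private one-upload protocol that must output
the separate digit sums of PSA, and we find its additive constant.
\end{abstract}

\section{Introduction}
\label{sec:intro}

\IEEEPARstart{S}{ecure} aggregation (SecAgg) gives a federated-learning
server the sum of the client updates and hides everything else
\cite{bonawitz}. Sometimes even the sum is more than the server should see at
first. An approximate value may settle the question at hand, and permission
for a better one may arrive only after the clients have gone offline.

Azimi-Abarghouyi \cite{psa} formulated this problem and solved it by
progressive-resolution secure aggregation (PSA). Each quantized update is
written with $L$ digits in an odd radix $\rho\ge3$. The digits are grouped
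into $R$ stages, and each stage is summed under its own modulus and pad. A
controller that never sees the data hands out the pads from coarse to fine.
Every modulus needs room for a sum of $K$ terms, so the upload is
\begin{align}\label{eq:old}
L\log_2\rho+\frac R2\log_2K+O(R)
\end{align}
bits per dimension. Under a uniform-digit prior, \eqref{eq:old} is optimal
among interfaces with one modular sum per stage
\cite[Thm.~2 and Cor.~1]{psa}. That converse expressly does not cover jointly
encoded stages. The premium is substantial: with $K=1000$, four releases
raise the payload from $12.68$ to $31.70$ bits \cite[Table~I]{psa}.

We show that almost all of this premium is avoidable, and we compute the part
that is not. Releases with the same mean-squared error (MSE) as those of PSA,
and asymptotically the same information about the aggregate, can be served
with
\begin{align}\label{eq:new}
L\log_2\rho+\frac12\log_2K+O(1)
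\end{align}
bits. The clients run one flat secure sum. The controller secretly adds the
contributions of some fictitious clients through its first token, and
withdraws them in batches through later tokens. The only cost is room for a
slightly larger sum.

The harder question is whether even this cost is needed. A general protocol
may use nonlinear encoders, arbitrarily correlated keys, and tokens of
unlimited length, and it need not contain any explicit noise. We prove that
the noise is there nonetheless and that the upload must carry it.

\subsection{Contributions}

\begin{enumerate}[leftmargin=1.4em]
\item We give a perfectly private protocol that serves any number of releases
from one sealed sum. A single overflow condition covers all releases
(Proposition~\ref{prop:secrecy} and Theorem~\ref{thm:overflow}).
\item Our main result, Theorem~\ref{thm:main}, determines the optimal rate of
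minimum-disclosure progressive release up to $o(1)$. The premium over a
single release is $\frac12\log_2\frac1{1-D_1}$ bits. The converse assumes no
algebraic structure.
\item For every PSA schedule, this replaces the premium
$\frac{R-1}2\log_2K+O(R)$ by a constant below $0.085$ bit
(Corollary~\ref{cor:psa}).
\item If the separate stage sums are themselves the required output, we
extend the converse of \cite{psa} from modular interfaces to all private
one-upload protocols, with the exact constant (Theorem~\ref{thm:stage}).
\end{enumerate}

\section{Related Work}
\label{sec:related}

\emph{Limits of secure summation.} Optimal rates for a single sum over a
finite field are known \cite{zhaosun}, also when leakage is allowed
\cite{chou}. Data, Prabhakaran, and Prabhakaran \cite{dpp} gave general lower
bounds for two clients and one receiver, which apply to integer addition.
Chen \emph{et al.} \cite{chen} showed that every client must send the entropy
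of the sum, under perfect privacy and the requirement that too few messages
reveal nothing. Thus the single-release term in our rates is expected, and
Theorem~\ref{thm:stage} is a leakage-tolerant bound of the same kind.
Reaching this term by linear hashing is due to K\"orner and Marton \cite{km};
see \cite{ddmp} for its use in secure computation. These works concern one
release. Our subject is the additional term caused by an earlier, coarser
one.

\emph{Non-interactive secure computation.} Our model is a staged form of
private simultaneous messages \cite{fkn}. Recent superlinear lower bounds in
that model \cite{holmgren,ball} treat a single symmetric Boolean output. A
coalition in a non-interactive protocol can re-evaluate the output on other
values of its own inputs \cite{hlp,nimpc}. This residual-function observation
is the starting point of our converse.

\emph{Gradual release.} A trusted curator can publish nested noisy copies of
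a statistic that jointly reveal no more than the best copy
\cite{li,koufogiannis,andersson}. Zeph \cite{zeph} lets a privacy controller
add noise to a decryption token instead of to the data. Our construction
combines these two ideas with the gate of \cite{psa}, which itself suggests
correlated noise as a way to improve accuracy. We claim neither idea. What is
new is that their combination removes the logarithmic upload premium and is
optimal.

\emph{Entropy methods.} The disclosure levels below are those of Gaussian
successive refinement \cite{equitz}. The conditional entropy power inequality
(EPI) has been a converse tool since Bergmans \cite{bergmans}, and Polyanskiy
and Wu \cite{pw} combined transport inequalities with Gaussian smoothing for
this purpose. We also use the concavity of entropy along a random walk
\cite{kv}.

\section{Preliminaries}
\label{sec:prelim}

\subsection{Inputs and Notation}

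Entropies and rates are in nats unless bits are named. Client $k$ holds a
quantized update $\bx_k\in\Z^d$. Write $\bx=(\bx_1,\ldots,\bx_K)$ and
$X=\sum_k\bx_k$. Clipping and dithering precede this step and may be done as
in \cite{psa}. Except in Proposition~\ref{prop:secrecy} and
Theorem~\ref{thm:overflow}, we use the following prior.

\begin{assumption}[Independent lattice inputs]\label{ass:iid}
All $Kd$ input coordinates are i.i.d.\ with a fixed law $\mu$ on $\Z$. This
law has finite support, mean zero, and variance $\sigma^2>0$, and the
differences of its support points generate $\Z$.
\end{assumption}

The uniform-digit prior of \cite{psa} is the case where $\mu$ is uniform on
the $q=\rho^L$ integers of magnitude at most $(q-1)/2$. Then
$\sigma^2=(q^2-1)/12$.

For a set $\cA$ of clients, let $\bx_\cA$ be their inputs, $X_\cA$ their sum,
and $S_\cA=X_\cA/(\sigma\sqrt K)$. Put $S=X/(\sigma\sqrt K)$. For random
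vectors in $\R^d$, let $\langle P,P'\rangle_*=\E[P\cdot P']/d$, with norm
$\nm\cdot$, and let $\mmse(P|C)=\nm{P-\E[P|C]}^2$. Thus $\nm S=1$. Limits are
taken as $K\to\infty$. The dimension $d=d_K\ge1$ may vary arbitrarily, and
$o(d)$ means $d\cdot o(1)$.

\subsection{Entropy Tools}

We use four standard results. First, the entropy $H_n$ of a sum of $n$
independent draws from $\mu$ satisfies \cite[Thm.~1.1]{gk}
\begin{align}\label{eq:clt}
H_n=\tfrac12\ln(2\pi e\,n\sigma^2)+o(1)\qquad(n\to\infty).
\end{align}
Second, for continuous and for $\Z^d$-valued $P$, respectively, the
maximum-entropy bounds are
\begin{align}
h(P|C)&\le\tfrac d2\ln\bigl(2\pi e\,\mmse(P|C)\bigr),\label{eq:maxc}\\
H(P|C)&\le\tfrac d2\ln\bigl(2\pi e\,(\mmse(P|C)+\tfrac1{12})\bigr).
\label{eq:maxd}
\end{align}
The latter follows from the former because $H(P|C)=h(P+U|C)$ for an
independent $U$ uniform on $[-\frac12,\frac12]^d$. Third, if $P$ and $P'$ are
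conditionally independent given $C$, with conditional densities and finite
second moments, the conditional EPI \cite{elgamal} states that
\begin{align}\label{eq:epi}
e^{2h(P+P'|C)/d}\ge e^{2h(P|C)/d}+e^{2h(P'|C)/d}.
\end{align}
Fourth, by Talagrand's inequality \cite{talagrand}, a random vector whose law
has relative entropy $\eta$ with respect to $\mathcal N(0,I_d)$ can be
coupled to a standard Gaussian vector with expected squared distance at most
$2\eta$.

Subtracting \eqref{eq:maxd} from \eqref{eq:clt} gives a rate--distortion
bound. If $|\cA|/K\to\alpha>0$, then for every $C$,
\begin{align}\label{eq:rd}
I(X_\cA;C)\ge\frac d2\ln
\frac{\alpha}{\mmse(S_\cA|C)+\frac1{12\sigma^2K}}-o(d).
\end{align}

\section{Progressive Release from One Sealed Sum}
\label{sec:scheme}

\subsection{Setting}

\begin{definition}[One-upload protocol]\label{def:protocol}
Client keys and release tokens
$\theta=(\theta_1,\ldots,\theta_K,T_1,\ldots,T_R)$ are drawn from an
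arbitrary joint law, independently of $\bx$. Client $k$ uploads a function
$M_k$ of $(\bx_k,\theta_k)$ with values in a finite set $\mathcal M_k$. After
$r$ authorizations the server's view is
\[
V_r=(M,T_1,\ldots,T_r),\qquad M=(M_1,\ldots,M_K).
\]
The rate is $\rate=\max_k\ln|\mathcal M_k|/d$.
\end{definition}

Releases are numbered in time order, so release $1$ is the coarsest. Private
coins are part of $\theta_k$, and public coins are part of every key and of
$T_1$. As in \cite{psa}, the rate counts the client payload and leaves out
key distribution and controller traffic.

\subsection{Threat Model and Scope}

All parties follow the protocol. The server may collude with clients, and
delayed release relies on the controller keeping unreleased tokens secret.

Accuracy alone does not define progressive release, since the first token
could simply reveal $X$. By \eqref{eq:rd}, a view that estimates $S$ with MSE
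$D$ carries at least $\frac d2\ln(1/D)-o(d)$ nats about $X$. We require that
it carry no more. This is a quantitative form of the
minimum-necessary-resolution policy of \cite{psa}.

\begin{definition}[Admissible family]\label{def:adm}
Fix $1>D_1>\cdots>D_R=0$. A family of one-upload protocols indexed by $K$ is
admissible if it has the following properties.
\begin{enumerate}[leftmargin=2.4em,label=(C\arabic*)]
\item \emph{Recovery.} $X$ can be decoded from $V_R$ with error probability
$o(1)$.
\item \emph{Resolution.} $\mmse(S|V_r)\le D_r+o(1)$ for $r<R$.
\item \emph{Minimum disclosure.} $I(X;V_r)\le\frac d2\ln(1/D_r)+o(d)$ for
$r<R$.
\item \emph{Input privacy.} $I(\bx;V_R|X)=o(d)$.
\item \emph{Collusion resistance.} At least one of the following holds:
(i) $I(\bx;\theta_j|V_1,\bx_j)=0$ for every single client $j$;
(ii) $I(\bx;\theta_\cB|V_1,\bx_\cB)=o(d)$ uniformly over sets $\cB$ of at
most $\lceil K/2\rceil$ clients.
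\end{enumerate}
\end{definition}

Conditions (C4) and (C5) are kept weak for the sake of the converse. The
construction meets them with zero leakage, at every release and for
coalitions of every size.

\begin{remark}[The resolutions of PSA]\label{rem:psa}
Consider PSA under the uniform-digit prior and without privacy noise, as in
its converse. If release $r$ withholds the $w_r$ finest layers, then $X$ is
the released part plus an independent sum of $K$ vectors whose coordinates
are uniform on $\rho^{w_r}$ consecutive integers. The normalized MSE is
therefore
\begin{align}\label{eq:Dpsa}
D_r=\frac{\rho^{2w_r}-1}{\rho^{2L}-1}<\rho^{-2},
\end{align}
because $w_r\le L-1$. By \eqref{eq:clt},
$I(X;V_r)=\frac d2\ln(1/D_r)+o(d)$ for $r<R$. Hence (C1)--(C3) with
\eqref{eq:Dpsa} ask for the accuracy and aggregate disclosure of PSA.
Condition (C4) asks for more than PSA gives when $R\ge2$, since its final
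view contains every stage sum in addition to $X$.
\end{remark}

\subsection{Client Encoding and Sealed Release}
\label{sub:construction}

Fix a finite abelian group $\mathbb G$ and a homomorphism
$\varphi:\Z^d\to\mathbb G$. Set
\begin{align}\label{eq:nr}
n_r=\Bigl\lfloor\frac{KD_r}{1-D_r}\Bigr\rfloor,
\qquad n_1\ge\cdots\ge n_R=0.
\end{align}

\emph{1) Upload.} The keys $\theta_k$ are independent and uniform on
$\mathbb G$, and the controller holds their sum $B$. This is the gate assumed
in \cite{psa}, used for a single stage. Client $k$ sends
\[
M_k=\varphi(\bx_k)+\theta_k.
\]

\emph{2) Fictitious clients.} The controller draws $n_1$ independent vectors
from $\mu^{\otimes d}$. Let $Z_r$ be the sum of the first $n_r$ of them, so
that $Z_R=0$.

\emph{3) Release.} The tokens are
\begin{align}\label{eq:tokens}
T_1=B-\varphi(Z_1),\qquad T_r=Z_{r-1}-Z_r\quad(r\ge2).
\end{align}
On receiving $T_1$, the server computes
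\begin{align}\label{eq:open}
\sum_kM_k-T_1=\varphi(X+Z_1)
\end{align}
and decodes $X+Z_1$. Subtracting later tokens over the integers gives
$X+Z_r$, and finally $X$.

\subsection{Secrecy of an Unreleased Refinement}

\begin{proposition}[Perfect simulation]\label{prop:secrecy}
For arbitrary inputs, $V_r$ is a function of $X+Z_r$ and of randomness
independent of $(\bx,Z_r)$. The keys of any coalition $\cB$ are a function of
$(M,\bx_\cB)$. A server that colludes with the controller learns nothing
beyond $X$.
\end{proposition}

\begin{proof}
The tuple $M$ is uniform on $\mathbb G^K$ and independent of the real and
fictitious inputs. The tokens $T_2,\ldots,T_r$ involve only fictitious inputs
that do not occur in $Z_r$. Hence $(M,T_2,\ldots,T_r)$ is independent of
$(\bx,Z_r)$. By \eqref{eq:open},
\[
T_1=\sum_kM_k-\varphi(X+Z_r+T_2+\cdots+T_r),
\]
which proves the first claim. The others follow from
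$\theta_k=M_k-\varphi(\bx_k)$ and $B=\sum_kM_k-\varphi(X)$.
\end{proof}

\begin{remark}[Differential privacy]
Suppose the clients add noise that makes the flat sum $X$ differentially
private, as in \cite{ddgauss}. By Proposition~\ref{prop:secrecy}, the $R$
releases together are a post-processing of $X$. They inherit its guarantee,
with no composition across stages.
\end{remark}

\section{Exactness, Overflow, and Distortion}
\label{sec:overflow}

The simplest choice of $\varphi$ is coordinatewise reduction modulo an odd
integer $Q$, decoded by the centered representative. Its rate is $\ln Q$.
Only the first release involves a modular reduction.

\begin{theorem}[One margin for all releases]\label{thm:overflow}
Let the fictitious inputs follow the uniform-digit prior, and let $\varphi$
be reduction modulo $Q$.
\begin{enumerate}[leftmargin=1.6em,label=(\alph*)]
\item \emph{Worst-case data.} If all input coordinates have magnitude at most
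$(q-1)/2$ and $Q>(K+n_1)(q-1)$, every $X+Z_r$ is decoded correctly.
\item \emph{Concentrated data.} Suppose the inputs are independent and each
coordinate $x$ satisfies $\E e^{tx}\le e^{t^2s^2/2}$ for all real $t$. The
probability that a given coordinate is wrong in any release is at most
\begin{align}\label{eq:tail}
2\exp\Bigl(-\frac{Q^2}{8(Ks^2+n_1\sigma^2)}\Bigr).
\end{align}
Under the uniform-digit prior one may take $s=\sigma$.
\end{enumerate}
\end{theorem}

\begin{proof}
A coordinate is correct in all releases if that coordinate of $X+Z_1$ has
magnitude below $Q/2$. This gives (a). For (b), put
$g(u)=\ln(\sinh(u)/u)$. The log moment-generating function of the uniform law
is $g(qt/2)-g(t/2)$. Since $\coth u-1/u\le u/3$ for $u>0$, the function
$u^2/6-g(u)$ increases with $|u|$. Hence
$g(qt/2)-g(t/2)\le t^2\sigma^2/2$, and the Chernoff bound gives
\eqref{eq:tail}.
\end{proof}

A flat sum is the case $n_1=0$, and $1+n_1/K\le1/(1-D_1)$. Up to the rounding
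of $Q$, rule (a) therefore charges at most $\log_2\frac1{1-D_1}$ extra bits
for all releases together. Rule (b) charges at most half of that when
$s\ge\sigma$. At the resolutions \eqref{eq:Dpsa} these charges are below
$0.17$ and $0.085$ bit, for every $K$ and $d$. The corresponding premiums in
\cite[Prop.~2]{psa} have leading terms $(R-1)\log_2K$ and
$\frac{R-1}2\log_2K$.

\begin{proposition}[Distortion and disclosure]\label{prop:mse}
Under Assumption~\ref{ass:iid}, for $r<R$,
\begin{align}
\mmse(S|X+Z_r)&=\frac{n_r}{K+n_r}\in\Bigl[D_r-\frac1K,\,D_r\Bigr],
\label{eq:mse}\\
I(\bx;V_r)&\le\frac d2\ln\frac1{D_r}+o(d).\label{eq:disc}
\end{align}
No estimator based on $V_r$ has smaller MSE than \eqref{eq:mse}.
\end{proposition}

\begin{proof}
The $K+n_r$ summands of $X+Z_r$ are i.i.d., so
$\E[X|X+Z_r]=\frac K{K+n_r}(X+Z_r)$. The error
$(n_rX-KZ_r)/(K+n_r)$ has variance $K\sigma^2n_r/(K+n_r)$ per coordinate,
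which with \eqref{eq:nr} gives \eqref{eq:mse}. By
Proposition~\ref{prop:secrecy}, $V_r$ is no more informative than $X+Z_r$.
This gives the last claim and $I(\bx;V_r)\le d(H_{K+n_r}-H_{n_r})$. Now apply
\eqref{eq:clt}.
\end{proof}

\section{Communication Accounting}
\label{sec:rate}

\subsection{Optimal Rate over All One-Upload Protocols}

A better choice of $\varphi$ lowers the rate to the entropy of $X+Z_1$. Our
main result is that no admissible protocol improves on this.

\begin{theorem}[Price of progressive release]\label{thm:main}
Let Assumption~\ref{ass:iid} hold, and fix $R\ge1$ and
$1>D_1>\cdots>D_R=0$. Put
\begin{align}\label{eq:main}
\rate^\star=\frac12\ln(2\pi eK\sigma^2)+\frac12\ln\frac1{1-D_1}.
\end{align}
\begin{enumerate}[leftmargin=1.6em,label=(\alph*)]
\item \emph{Achievability.} If $d_K$ grows sufficiently fast, there is an
admissible family with $\rate\le\rate^\star+o(1)$.
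\item \emph{Converse.} For every sequence $d_K$, every admissible family has
$\rate\ge\rate^\star-o(1)$.
\end{enumerate}
\end{theorem}

\begin{proof}
Part (b) is proved in Appendix~\ref{app:main}. For (a), fix $K$ and a prime
$p$ larger than the width of the range of a coordinate of $X+Z_1$. These
coordinates are i.i.d.\ with entropy $H_{K+n_1}$. For all large $d$, some set
$\mathcal T$ of at most $\exp(d(H_{K+n_1}+1/K))$ support points therefore has
probability at least $1-K^{-3}$.

Let $m=\lceil d(H_{K+n_1}+2/K)/\ln p\rceil$, and let $\varphi$ be
multiplication by a uniform matrix in $\mathbb F_p^{m\times d}$. Distinct
points of $\mathcal T$ are distinct modulo $p$, so they collide with
probability $p^{-m}$. The decoder outputs a point of $\mathcal T$, consistent
with \eqref{eq:open} whenever one exists. For some fixed matrix its error
probability is at most $K^{-3}+e^{-d/K}$. For large $d$ this is at most
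$2K^{-3}$, and the rate is at most $H_{K+n_1}+3/K$. By \eqref{eq:clt} and
\eqref{eq:nr}, the latter is $\rate^\star+o(1)$.

Thus (C1) holds. The normalized squared error of the linear estimator in
Proposition~\ref{prop:mse} is always $O(K)$, so decoding errors add
$O(K^{-2})$ to \eqref{eq:mse}. This gives (C2). Condition (C3) follows from
\eqref{eq:disc}, and (C4) and (C5) follow from
Proposition~\ref{prop:secrecy}.
\end{proof}

The converse runs as follows. Under (C2)--(C5), a rescaling of the server's
best coarse estimate is close to $S+N$, where $N$ depends only on keys and
tokens. With a suitable upload removed, $X$ remains essentially unknown even
given $N$. By the EPI, minimum disclosure then forces $N$ to have large
entropy given the remaining view. The missing upload must supply $X$, and it
must also reduce the uncertainty about $N$ to the level of the estimation
error. These two tasks give the two terms of \eqref{eq:main}.

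\begin{corollary}[Premium at the resolutions of PSA]\label{cor:psa}
Under the uniform-digit prior, the optimal rate for the resolutions of any
PSA schedule is, in bits,
\[
L\log_2\rho+\frac12\log_2\frac{\pi eK}6
+\frac12\log_2\frac{1-\rho^{-2L}}{1-D_1}+o(1).
\]
Its excess over the optimal single-release rate tends to
\[
\frac12\log_2\frac1{1-D_1}<\frac12\log_2\frac{\rho^2}{\rho^2-1}
\le\frac12\log_2\frac98<0.085 .
\]
\end{corollary}

\begin{proof}
Substitute $\sigma^2=(\rho^{2L}-1)/12$ and \eqref{eq:Dpsa} into
\eqref{eq:main}. A single release has $D_1=0$.
\end{proof}

\subsection{Converse When the Stage Sums Are Required}

Corollary~\ref{cor:psa} is consistent with \cite[Thm.~2]{psa}, because our
protocol never computes the sums of individual digits. Those sums are
expensive for any protocol. Under the uniform-digit prior, let stage $r$
contain $b_r$ digits, with $\sum_rb_r=L$. In units of its finest digit, a
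stage symbol is uniform on $\rho^{b_r}$ consecutive integers. Let $X^{(r)}$
be the sum of these symbols over the clients, and let
$\Sigma=(X^{(1)},\ldots,X^{(R)})$.

\begin{theorem}[Stage sums]\label{thm:stage}
Suppose that a family of one-upload protocols lets the server decode $\Sigma$
from $V_R$ with error probability $o(1)$, and that $I(\bx;V_R|\Sigma)=o(d)$.
Then its rate in bits is at least
\begin{multline}\label{eq:stage}
L\log_2\rho+\frac R2\log_2\frac{\pi eK}6\\
+\frac12\sum_{r=1}^R\log_2(1-\rho^{-2b_r})-o(1).
\end{multline}
This rate is attained, up to $o(1)$, if $d_K$ grows sufficiently fast. If the
error probability is only bounded by a constant below one, the bound holds
with $O(1)$ in place of $o(1)$.
\end{theorem}

\begin{proof}
Appendix~\ref{app:stage}.
\end{proof}

The premium in \eqref{eq:stage} equals $H(\Sigma|X)/d+o(1)$. The logarithmic
overhead of PSA thus pays for what its stage sums reveal in addition to the
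aggregate.

\section{Numerical Evaluation}
\label{sec:num}

Table~\ref{tab:rates} evaluates the formulas at the parameters of \cite{psa}.
No training experiment was run. For $R=4$, \eqref{eq:Dpsa} and \eqref{eq:nr}
give $(n_1,n_2,n_3)=(124,12,1)$. With the flat modulus $Q=3^8$ used in
\cite{psa}, the bound \eqref{eq:tail} is below $3.2\times10^{-4}$ per
coordinate, within that paper's target of $10^{-3}$. All four releases
therefore fit in the payload that PSA uses for one.

\begin{table}[t]
\centering
\caption{Payload in bits per dimension for $K=1000$, $\rho=3$, $L=4$, equal
stages, and uniform digits. Rows marked $\dagger$ omit the $o(1)$ term.}
\label{tab:rates}
\small
\begin{tabular}{lccc}
\hline
 & $R=1$ & $R=2$ & $R=4$\\
\hline
PSA, as reported in \cite{psa} & 12.68 & 19.02 & 31.70\\
Optimum for stage sums$^\dagger$ & 11.58 & 16.80 & 26.95\\
One modulus, $Q=3^8$ & 12.68 & 12.68 & 12.68\\
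Optimum of Theorem~\ref{thm:main}$^\dagger$ & 11.58 & 11.59 & 11.66\\
\hline
\end{tabular}
\end{table}

\section{Discussion and Limitations}
\label{sec:disc}

The two schemes withhold different things. A coarse PSA release hides each
client's fine digits perfectly and reveals the exact sum of the coarse
digits. Ours is a noisy function of the aggregate alone, and it requires the
controller to sample that noise. For $K\ge2$ no useful release has both
properties. Indeed, suppose the law of a view depends only on $X$ and is also
unaffected by the finest digits. If a coordinate of $X$ is not maximal, then
$X$ arises from an input in which some client's finest digit in that
coordinate is not maximal: if necessary, move one unit from one client to
another who has room for it. Raising that digit increments the coordinate and
preserves the law. The law is therefore the same for all inputs.

The constant in Theorem~\ref{thm:main} is the price of \emph{minimum}
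disclosure. A protocol allowed to disclose more can use less noise, and we do
not determine the full trade-off among rate, distortion, and disclosure.
Condition (C5) enters only in Step~1 of the converse, and we do not know
whether it can be dropped. Interaction, data-dependent tokens, and
computational security lie outside the model.

Attaining \eqref{eq:main} uses long blocks and an exhaustive decoder. The
modular version of Theorem~\ref{thm:overflow} works in every dimension with
the arithmetic of ordinary SecAgg. Like \cite{psa}, we assume the release
gate and do not treat malicious clients.

\section{Conclusion}
\label{sec:concl}

With one upload, minimum-disclosure progressive release costs
$\frac12\log_2\frac1{1-D_1}+o(1)$ bits per dimension more than a single secure
sum. The coarsest release sets this price, and all finer ones are free. A
premium of $\frac12\log_2K$ per release is necessary when separate digit sums
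must be delivered, and avoidable when the goal is to refine the aggregate.

\appendices

\section{Three Lemmas for the Converses}
\label{app:lemmas}

Write $M_{-i}$ for all uploads except $M_i$. The first lemma shows that
privacy leaves $X$ unknown as long as one upload is missing.

\begin{lemma}[Missing upload]\label{lem:missing}
Let $T$ be any random element such that $(\theta,T)$ is independent of $\bx$,
and put $\lambda_i=I(\bx_i;M,T,X)/d$.
\begin{enumerate}[leftmargin=1.6em,label=(\alph*)]
\item If $\lambda_i\le(\kappa+o(1))/(2K)$ for a client $i=i_K$ and a constant
$\kappa>0$, then
\[
H(X|M_{-i},T)\ge d\bigl(H_K-\tfrac12\ln\kappa\bigr)-o(d).
\]
\item If $I(\bx;M,T|X)=o(d)$, then $\lambda_i\le(1+o(1))/(2K)$ uniformly over
all but $o(K)$ clients.
\end{enumerate}
\end{lemma}

\begin{proof}
(a) Put $C=(M_{-i},T)$ and $X'=X-\bx_i$. The pair $(C,X')$ is independent of
$\bx_i$. Let $\mathbf y_1,\mathbf y_2,\ldots$ be fresh independent copies of
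$\bx_i$, with partial sums $J_n$, and set $F(n)=H(X'+J_n|C)$. By data
processing,
\begin{align*}
F(n+1)-F(n)&=I(\mathbf y_{n+1};X'+J_{n+1}|C)\\
&\le I(\mathbf y_{n+1};X'+\mathbf y_{n+1}|C)\\
&=I(\bx_i;X|C)\le d\lambda_i .
\end{align*}
Hence $F(n)\le F(0)+nd\lambda_i$.

Let $U,U'$ be independent and uniform on $[-\frac12,\frac12]^d$. Since
$F(n)=h(X'+J_n+U|C)$,
\begin{align*}
&h(X'+J_n+U+U'|C)-F(n)\\
&\quad=I(U';X'+J_n+U+U'|C)\\
&\quad\le I(U';J_n+U+U')\le d\gamma_n,
\end{align*}
where $\gamma_n=\frac12\ln(2\pi e(n\sigma^2+\frac16))-H_n$ tends to zero by
\eqref{eq:clt}. Applying \eqref{eq:epi} to $X'+U$ and $J_n+U'$ gives
\[
e^{2F(0)/d}+e^{2H_n}\le e^{2F(0)/d}\,e^{2n\lambda_i+2\gamma_n}.
\]
Take $n=\lceil\beta K\rceil$ with $\beta>0$ fixed. Then
$H_n=H_K+\frac12\ln\beta+o(1)$, so
\[
\frac{F(0)}d\ge H_K-\frac12\ln\frac{e^{\kappa\beta}-1}{\beta}-o(1).
\]
Finally $H(X|C)=F(1)\ge F(0)$, and $\beta$ can be arbitrarily small.

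(b) Fix $\beta\in(0,1)$, and let $\cA$ consist of the
$n=\lceil\beta K\rceil$ clients with the largest $\lambda_i$. Independence of
the inputs gives
\begin{align*}
d\sum_{i\in\cA}\lambda_i&\le I(\bx_\cA;M,T,X)\\
&\le I(\bx_\cA;X)+I(\bx;M,T|X)\\
&=d(H_K-H_{K-n})+o(d).
\end{align*}
By \eqref{eq:clt}, each client outside $\cA$ has
$2K\lambda_i\le\beta^{-1}\ln\frac1{1-\beta}+o(1)$. Let $\beta$ tend to zero
sufficiently slowly.
\end{proof}

The second lemma turns closeness in mean square into a bound on information.

\begin{lemma}[Smoothing]\label{lem:smooth}
Suppose $\nm{P-f(C)}\le\epsilon$ for some function $f$ and some $\epsilon>0$.
If $G\sim\mathcal N(0,I_d)$ is independent of $(P,C,C')$, then
$I(C';P+\sqrt\epsilon\,G\,|\,C)\le d\epsilon/2$.
\end{lemma}

\begin{proof}
By \eqref{eq:maxc},
$h(P+\sqrt\epsilon G|C)\le\frac d2\ln(2\pi e(\epsilon^2+\epsilon))$.
Conditioning further on $P$ shows that
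$h(P+\sqrt\epsilon G|C,C')\ge\frac d2\ln(2\pi e\epsilon)$. Subtract.
\end{proof}

Fano's inequality would lose a term of order $\delta\ln K$ at error
probability $\delta$. The third lemma avoids this loss.

\begin{lemma}[Repaired upload]\label{lem:repair}
Let $\Gamma$ be $X$ or $\Sigma$, of dimension $n\le Rd$, and suppose it is
decoded from $V_R$ with error probability $\delta$. Set $M_i'=(0,M_i)$ if
decoding succeeds and $M_i'=(1,\Gamma)$ otherwise. Then $\Gamma$ is a
function of $(M_i',M_{-i},T_1,\ldots,T_R)$, and
\begin{multline}\label{eq:repair}
H(M_i')-H(\Gamma)\le(1-\delta)\bigl(d\rate-H(\Gamma)\bigr)\\
+h_{\rm b}(\delta)+\frac{n\delta}2\ln\frac1\delta+o(d),
\end{multline}
where $h_{\rm b}$ is the binary entropy. Here and below, terms with a factor
$\delta$ are zero when $\delta=0$.
\end{lemma}

\begin{proof}
The first claim is immediate. Conditioning on failure multiplies each second
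moment by at most $1/\delta$. Coordinatewise use of \eqref{eq:maxd} and
\eqref{eq:clt} gives
$H(\Gamma|\text{failure})\le H(\Gamma)+\frac n2\ln\frac1\delta+o(d)$. Insert
this into
$H(M_i')\le h_{\rm b}(\delta)+(1-\delta)d\rate
+\delta H(\Gamma|\text{failure})$.
\end{proof}

\section{Proof of Theorem~\ref{thm:main}(b)}
\label{app:main}

If $R=1$, then (C4) and Lemma~\ref{lem:missing} give a client $i$ with
$H(M_i')\ge H(X|M_{-i},T_1)\ge dH_K-o(d)$. The claim follows from
\eqref{eq:repair}. Now let $R\ge2$, and write
\[
D=D_1,\quad V=V_1,\quad\widehat S=\E[S|V],\quad Y=\frac{\widehat S}{1-D}.
\]
Let $E=S-\widehat S$. Conditions (C2) and (C3), together with \eqref{eq:rd},
give $\nm E^2=D+o(1)$. Conditions (C3) and (C4) give
\begin{align}\label{eq:total}
I(\bx;V)\le\tfrac d2\ln(1/D)+o(d).
\end{align}

\emph{Step 1: The coarse release is additive.} We show that
$N=\E[Y-S|\theta]$ satisfies
\begin{align}\label{eq:rigid}
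\nm{Y-S-N}=o(1).
\end{align}

The numbers $a_k=\langle S_{\{k\}},E\rangle_*$ have magnitude at most
$K^{-1/2}$. Sort the clients by $a_k$ and assign them alternately to sets
$\cA$ and $\cB$. Then $\Delta=S_\cA-S_\cB$ has $\nm\Delta=1$, and
$|\langle\Delta,E\rangle_*|\le3K^{-1/2}$ because this is an alternating sum
of a monotone sequence.

Since $S_\cB-\widehat S/2=(E-\Delta)/2$, we have
$\mmse(S_\cB|V)\le(1+D)/4+o(1)$. By \eqref{eq:rd},
$I(\bx_\cB;V)\ge\frac d2\ln\frac2{1+D}-o(d)$. Subtracting this from
\eqref{eq:total} and using independence of the inputs gives
\begin{align}\label{eq:half}
I(\bx_\cA;V,\bx_\cB)\le\frac d2\ln\frac{1+D}{2D}+o(d).
\end{align}

Put $C=(V,\bx_\cB)$ if (C5)(i) holds, and $C=(V,\bx_\cB,\theta_\cB)$
otherwise. In both cases $I(\bx_\cA;C)$ obeys the bound in \eqref{eq:half}.
We claim that $f=\E[S_\cA|C]$ is almost surely a function of
$(\bx_\cA,\theta)$.

In the second case, $C$ is equivalent to
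$(M_\cA,T_1,\theta_\cB,\bx_\cB)$. Its last entry is independent of the other
entries and $S_\cA$ jointly, so it can be dropped, which proves the claim. In
the first case, fix $j\in\cB$. The chain rule and (C5)(i) give
$I(\bx_\cA;\theta_j|V,\bx_\cB)=0$. Therefore
\begin{align*}
f&=\E[S_\cA|V,\bx_\cB,\theta_j]\\
&=\E[S_\cA|M_{-j},T_1,\bx_{\cB\setminus\{j\}},\theta_j].
\end{align*}
The second equality holds because $M_j$ is a function of $(\bx_j,\theta_j)$,
while $\bx_j$ is independent of $\theta$ and the other inputs. Thus $f$,
viewed as a function of $(\bx,\theta)$, is unchanged by averaging over
$\bx_j$. This holds for every $j\in\cB$, which proves the claim.

By \eqref{eq:rd} and the bound on $I(\bx_\cA;C)$,
\begin{align}\label{eq:lowmse}
\nm{S_\cA-f}^2\ge\frac D{1+D}-o(1).
\end{align}
Set $c=(1-D)/(1+D)>0$. Direct substitution gives
\[
S_\cA-c(Y-S_\cB)=\frac{E+D\Delta}{1+D},
\]
whose squared norm is $D/(1+D)+o(1)$. The estimator $c(Y-S_\cB)$ is a
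function of $C$, so orthogonality and \eqref{eq:lowmse} give
$\nm{f-c(Y-S_\cB)}=o(1)$. Hence $Y-S$ is within $o(1)$ of $f/c-S_\cA$, a
function of $(\bx_\cA,\theta)$. Exchanging the two sets shows that it is also
within $o(1)$ of a function of $(\bx_\cB,\theta)$.

Let $\Pi_\cA$ and $\Pi_\cB$ denote conditional expectation given
$(\bx_\cA,\theta)$ and $(\bx_\cB,\theta)$. These are orthogonal projections,
and independence gives $\Pi_\cA\Pi_\cB=\E[\,\cdot\,|\theta]$. With
$\xi=Y-S$,
\[
\nm{\xi-N}\le\nm{\xi-\Pi_\cA\xi}+\nm{\Pi_\cA(\xi-\Pi_\cB\xi)}=o(1).
\]
This proves \eqref{eq:rigid}.

\emph{Step 2: The noise does not replace a missing upload.} Below,
$G_1,G_2,G_3$ are standard Gaussian vectors, each independent of everything
introduced before it. Choose $\epsilon_1\to0$, positive and at least the
norm in \eqref{eq:rigid}, and put $N'=N+\sqrt{\epsilon_1}G_1$. Since $Y-S$ is
a function of $(V_R,X)$, Lemma~\ref{lem:smooth} gives
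$I(\bx;N'|V_R,X)=o(d)$. With (C4), this yields $I(\bx;V_R,N'|X)=o(d)$.

The pair $(\theta,N')$ is independent of $\bx$, because $N$ is a function of
$\theta$. Lemma~\ref{lem:missing} therefore applies with
$T=(T_1,\ldots,T_R,N')$. It provides a client $i$ for which
\begin{align}\label{eq:unknown}
H(X|W,N')\ge H(X|W^+,N')\ge dH_K-o(d),
\end{align}
where $W=(M_{-i},T_1)$ and $W^+=(M_{-i},T_1,\ldots,T_R)$. Note that
$V=(W,M_i)$.

\emph{Step 3: The noise has large entropy.} Let
$\bar S=S+U/(\sigma\sqrt K)$, with $U$ independent and uniform on
$[-\frac12,\frac12]^d$. By \eqref{eq:unknown} and \eqref{eq:clt},
\[
h(\bar S|W,N')\ge\tfrac d2\ln(2\pi e)-o(d).
\]
The average relative entropy of the conditional law of $\bar S$ given
$(W,N')$, with respect to $\mathcal N(0,I_d)$, is thus
\[
\tfrac d2\ln(2\pi)+\tfrac d2\nm{\bar S}^2-h(\bar S|W,N')=o(d).
\]
Apply Talagrand's inequality conditionally on $(W,N')$. On an extended
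probability space we obtain $S^\circ\sim\mathcal N(0,I_d)$, independent of
$(W,N')$, with $\nm{S^\circ-S}\le\epsilon_2$ for some positive
$\epsilon_2\to0$.

Put $\widetilde S=S^\circ+\sqrt{\epsilon_2}G_2$. Since $S$ is a function of
$X$, Lemma~\ref{lem:smooth} gives $I(V;\widetilde S|X)=o(d)$. By (C3),
\begin{align}\label{eq:first}
I(\widetilde S;V)\le\tfrac d2\ln(1/D)+o(d).
\end{align}
By \eqref{eq:rigid}, $\nm{\widetilde S+N'-Y}\le\epsilon_3$ for some positive
$\epsilon_3\to0$. Put $N''=N'+\sqrt{\epsilon_3}G_3$. Since $Y$ is a function
of $V$, Lemma~\ref{lem:smooth} gives
$I(\widetilde S;\widetilde S+N''|V)=o(d)$. As $W$ is a function of $V$,
adding \eqref{eq:first} yields
\begin{align}
I(\widetilde S;\widetilde S+N''|W)
&\le I(\widetilde S;\widetilde S+N'',V)\notag\\
&\le\tfrac d2\ln(1/D)+o(d).\label{eq:upper}
\end{align}

The vector $\widetilde S$ is Gaussian with covariance $(1+\epsilon_2)I_d$ and
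is independent of $(W,N'')$. By \eqref{eq:epi},
\begin{align*}
I(\widetilde S;\widetilde S+N''|W)
&=h(\widetilde S+N''|W)-h(N''|W)\\
&\ge\tfrac d2\ln\bigl(1+2\pi e\cdot e^{-2h(N''|W)/d}\bigr).
\end{align*}
Comparison with \eqref{eq:upper} gives
\begin{align}\label{eq:before}
h(N''|W)\ge\frac d2\ln\frac{2\pi eD}{1-D}-o(d).
\end{align}

\emph{Step 4: The missing upload pays for both.} Let $M_i'$ be as in
Lemma~\ref{lem:repair}, with $\Gamma=X$ and $\delta=o(1)$. The vector $N''$
is within $o(1)$ of $Y-S=(Y-\widehat S)-E$. Hence $\nm{N''}=O(1)$ and
$\nm{N''-(Y-\widehat S)}^2=D+o(1)$.

The pair $(W,M_i')$ shows whether decoding succeeded. On success it
determines $V$, and hence $Y-\widehat S$. Applying \eqref{eq:maxc} separately
on success and on failure gives
\begin{align}
h(N''|W,M_i')&\le(1-\delta)\frac d2\ln\frac{2\pi e(D+o(1))}{1-\delta}\notag\\
&\quad+\delta\,\frac d2\ln\frac{O(1)}{\delta}\notag\\
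&\le\tfrac d2\ln(2\pi eD)+o(d).\label{eq:after}
\end{align}
Since $N''$ is $N'$ plus independent noise, \eqref{eq:before} and
\eqref{eq:after} give
\[
I(M_i';N'|W)\ge I(M_i';N''|W)\ge\frac d2\ln\frac1{1-D}-o(d).
\]
Finally, $X$ is a function of $(M_i',W^+)$. By \eqref{eq:unknown},
\begin{align*}
H(M_i')&\ge I(M_i';N'|W)+H(M_i'|W,N')\\
&\ge I(M_i';N'|W)+H(X|W^+,N')\\
&\ge\frac d2\ln\frac1{1-D}+dH_K-o(d).
\end{align*}
Because $H(X)=dH_K$, inequality \eqref{eq:repair} now gives
\[
(1-\delta)(\rate-H_K)\ge\frac12\ln\frac1{1-D}-o(1).
\]
Together with \eqref{eq:clt}, this proves $\rate\ge\rate^\star-o(1)$.
\hfill$\blacksquare$

\section{Proof of Theorem~\ref{thm:stage}}
\label{app:stage}

Let $\bx^{(r)}$ collect the stage-$r$ symbols of all clients, and let
$\bx^{(-r)}$ collect the other symbols. The two collections are independent,
and $\bx^{(r)}$ satisfies Assumption~\ref{ass:iid}. Regard $\bx^{(r)}$ as the
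input, and absorb each client's other symbols into its key. The pair
$(X^{(r)},\bx^{(-r)})$ is a function of $\bx$ that determines $\Sigma$, so
\begin{align*}
I(\bx^{(r)};V_R,\bx^{(-r)}|X^{(r)})
&=I(\bx^{(r)};V_R|X^{(r)},\bx^{(-r)})\\
&\le I(\bx;V_R|\Sigma)=o(d).
\end{align*}
Apply Lemma~\ref{lem:missing} with $T=(T_1,\ldots,T_R,\bx^{(-r)})$. Each
stage excludes only $o(K)$ clients, so one client $i$ works for all $R$
stages. With $W^+=(M_{-i},T_1,\ldots,T_R)$, the chain rule gives
\begin{align*}
H(\Sigma|W^+)&\ge\sum_rH(X^{(r)}|W^+,\bx^{(-r)})\\
&\ge\sum_rH(X^{(r)})-o(d)=H(\Sigma)-o(d).
\end{align*}
In Lemma~\ref{lem:repair} with $\Gamma=\Sigma$ we have
$H(M_i')\ge H(\Sigma|W^+)$. Therefore
\[
(1-\delta)\Bigl(\rate-\frac{H(\Sigma)}d\Bigr)
\ge-h_{\rm b}(\delta)-\frac{R\delta}2\ln\frac1\delta-o(1).
\]
Evaluating each $H(X^{(r)})$ by \eqref{eq:clt}, with variance
$(\rho^{2b_r}-1)/12$, proves both lower bounds. For achievability, run the
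single-release protocol of Theorem~\ref{thm:main}(a) on each stage with
independent keys. \hfill$\blacksquare$

\end{document}
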